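\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}

\title{Two Are Too Few: On the Nonparametric\\ Kiefer--Weiss Problem with Several Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric Kiefer--Weiss problem asks for a sequential test whose expected sample size is small for all possible data. It is studied here for tests that read from $K$ statistically identical sources in an order of their own choosing. The contents of the sources are arbitrary, but cannot depend on the randomization of the test. The two hypotheses are simple and i.i.d., the log-likelihood ratio is bounded, and the sum of the error probabilities tends to zero. In this setting, the largest guaranteed saving over a fixed-sample-size test of length $n$ is shown to be bounded for $K\le2$ and of exact order $\min\{(K^2n)^{1/3},n^{1/2}\}$, uniformly in $K\ge3$. The leading constant is found when $K\to\infty$ and $K=o(n^{1/4})$. The saving is asymptotically equal to that of the parametric Kiefer--Weiss test if and only if $K/n^{1/4}\to\infty$. With that many sources, protection against all distributions is therefore free to second order. An explicit test attains the optimal order with three sources.
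\end{abstract}

\section*{Prologue}

Every morning, Tomas the clerk flipped one of the mint's two bent coins many times, wrote each outcome on a card, and left the stack for Ilka the assayer. She turned over cards until she could name the coin. Tomas could read his newspaper for as long as she was busy, so on some days he made the cards up. Ilka did not care which coin she named on those days, but she cared about the time. Whatever rule she tried, he prepared a plausible stack whose heads and tails evened out just as she hoped to finish.

She asked for two stacks and moved between them as she pleased. Tomas wrote down one balanced sequence, forwards in the first stack and backwards in the second. However she moved, she ended up with the same cards.

Then she asked for three. To even out every selection, Tomas now had to keep each stack close to balance all the way down, which real coins do not do. A stack that strayed gave Ilka an answer, and a stack that never strayed gave Tomas away. She began to go home early.

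\section{Introduction}

A sequential probability ratio test (SPRT) can be slower than a fixed-sample-size test (FSST) when neither hypothesis is true. Kiefer and Weiss \cite{KW} therefore proposed to minimize the largest expected sample size over a parametric family. Fau{\ss} and Poor \cite{FP} replaced the family by the set of all distributions. They asked whether anything can still be gained over the FSST, and which constraints make a sequential test collapse to one. For a single data stream, they showed that randomized stopping gives an improvement. The optimal rule was later derived in \cite{FPZ}.

This paper shows that the answer changes when the data are held in $K$ sources, such as lots, boxes or files, among which the test can choose. Under the hypotheses the sources are indistinguishable, so the choice is of no use there. Its only effect is on the worst case. For a bounded log-likelihood ratio and small error probabilities, the guaranteed saving over an FSST of length $n$ is as follows.
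\begin{center}
\begin{tabular}{ll}
\hline
number of sources & optimal saving\\
\hline
$K=1$ or $K=2$ & bounded\\
fixed $K\ge3$ & of order $n^{1/3}$\\
$K\to\infty$, $K=o(n^{1/4})$ & an explicit constant times $(K^2n)^{1/3}$\\
$K$ of order $n^{1/4}$ & of order $n^{1/2}$, but below the parametric saving\\
$K/n^{1/4}\to\infty$ & asymptotically the full parametric saving\\
\hline
\end{tabular}
\end{center}
Thus a distribution-free bound on the expected sample size does not by itself cause a collapse. With enough sources, it is compatible with the whole second-order advantage of the Kiefer--Weiss test.

Section~\ref{sec:background} reviews earlier work. The theorems are stated in Section~\ref{sec:problem}, and some consequences in Section~\ref{sec:properties}. Section~\ref{sec:example} gives an explicit test and evaluates the constants for coin flipping. Open questions are collected in Section~\ref{sec:conclusion}, and all proofs are in the appendices.

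\subsection{Notation and Assumptions}

Let $P_1\ne P_2$ have positive densities $p_1,p_2$ on a measurable space $\mathcal X$. It is assumed throughout that
\begin{equation}\label{eq:bounded}
L:=\log(p_1/p_2)\quad\text{satisfies}\quad |L|\le B<\infty .
\end{equation}
This covers finite alphabets with a common support, as well as Laplace, logistic and Cauchy location problems. It does not cover the normal location problem.

Let $s\in(0,1)$ minimize $\int p_1^sp_2^{1-s}$, and write the minimum as $e^{-C}$, so that $C$ is the Chernoff information. The distribution $Q$ with density $q=e^Cp_1^sp_2^{1-s}$ satisfies $\E_QL=0$. Set
\[
\sigma^2=\E_QL^2,\qquad \beta=s(1-s),\qquad \kappa=\sigma\varphi(\Phi^{-1}(s)),\qquad h(y)=\max\{sy,-(1-s)y\},
\]
where $\varphi$ and $\Phi$ are the density and distribution function of a standard normal variable $Z$. The function $h$ is convex and $1$-Lipschitz, and differentiation gives
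\begin{equation}\label{eq:kappa}
\min_y\E\,h(y+\sigma Z)=\kappa,\qquad\text{attained at } y_0=-\sigma\Phi^{-1}(s).
\end{equation}

The data form an array $(X_{k,i})$ with $1\le k\le K$ and $i\ge1$. Its rows are called \emph{sources}. A \emph{policy} consists of a sampling rule, a stopping time $\tau$ and a decision rule. At each step, the sampling rule selects a source and reads its first unread entry, and $\tau$ counts all entries read. The three components may depend on past observations and on a random seed that is independent of the array. The log-likelihood ratio of the first $t$ observations taken is denoted by $S_t$. That of the first $t$ entries of source $k$ is denoted by $W_k(t)=\sum_{i\le t}L(X_{k,i})$.

Under $\PP_1$, $\PP_2$ and $\QQ$, all entries are i.i.d.\ with distribution $P_1$, $P_2$ and $Q$, respectively. The hypotheses are $\PP_1$ and $\PP_2$, with error probabilities $\alpha_1$ and $\alpha_2$. An arbitrary distribution of the array is denoted by $\PP_0$, with expectation $\E_0$. Expectations include the seed. For a target error $\alpha\in(0,1)$, let
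\[
n=\lceil C^{-1}\log(6/\alpha)\rceil .
\]
Limits are taken as $\alpha\to0$ with $P_1,P_2$ fixed, while $K$ may depend on $\alpha$. The letter $c$ denotes positive constants that depend only on $P_1,P_2$ and may change from line to line.

\section{Model Mismatch and Sampling Control}\label{sec:background}

\subsection{The Kiefer--Weiss Test}

Let $N_0$ be the length of the shortest FSST with $\alpha_1+\alpha_2\le\alpha$. As recalled in Appendix~\ref{app:prelim},
\begin{equation}\label{eq:N0}
n-O(\log n)\le N_0\le n .
\end{equation}
Let $N_{\rm par}$ be the minimax expected sample size, under the same error constraint, over i.i.d.\ data with density proportional to $p_1^\theta p_2^{1-\theta}$, $\theta\in[0,1]$. Tests with triangular boundaries \cite{Anderson,Lorden} are nearly optimal for this problem. The second-order theory of Huffman \cite{Huffman} and of Dragalin and Novikov \cite{DN} gives
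\begin{equation}\label{eq:par}
N_0-N_{\rm par}\sim\kappa\sqrt n/C .
\end{equation}
This saving comes from the fluctuations of $S_t$, which are of order $\sqrt n$ even at the least favorable parameter.

\subsection{The Nonparametric Kiefer--Weiss Test}

An arbitrary distribution can suppress these fluctuations near time $n$. With one stream and deterministic stopping, nothing can then be gained over the FSST \cite[Lemma~4.2]{FPZ}. With randomized stopping, the optimal test is characterized by a nonlinear Bellman equation \cite{FPZ}. The papers \cite{FP,FPZ} are the closest earlier work, and both concern $K=1$.

The choice among several experiments has been studied since Chernoff \cite{Chernoff}; see \cite{NAV,SPB}. There, the experiments differ in how informative they are, and the sample size is evaluated under the hypotheses. Here, the sources are equally informative, and the choice is randomized as a protection against unfavorable inputs, as in the theory of randomized algorithms \cite{Yao}.

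\section{The Nonparametric Kiefer--Weiss Problem with Several Sources}\label{sec:problem}

The quantities of interest are
\begin{equation}\label{eq:problem}
N_K=\inf_{\text{policies with }\alpha_1+\alpha_2\le\alpha}\ \sup_{\PP_0}\ \E_0\tau,
\qquad D_K=N_0-N_K .
\end{equation}
The supremum allows any dependence within and between the sources. Equivalently, it runs over all individual arrays. For $K=1$, this is the problem of \cite{FP,FPZ} with a constraint on the sum of the error probabilities. The \emph{saving} $D_K$ is nonnegative and nondecreasing in $K$.

\begin{theorem}[Two Sources]\label{th:two}
Under \eqref{eq:bounded}, $D_1\le D_2\le c$ for all $\alpha\in(0,1)$.
\end{theorem}

The proof, given in Appendix~\ref{app:two}, uses the reversal from the Prologue. A third source rules out this construction and every substitute for it.

\begin{theorem}[Three or More Sources]\label{th:order}
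Under \eqref{eq:bounded}, there are $c_1,c_2,\alpha_0>0$, depending only on $P_1,P_2$, such that
\[
c_1\min\{(K^2n)^{1/3},\sqrt n\}\le D_K\le c_2\min\{(K^2n)^{1/3},\sqrt n\}
\]
for all $K\ge3$ and all $\alpha\le\alpha_0$.
\end{theorem}

Appendix~\ref{app:order} contains the proof. The difference between two and three sources comes from a functional equation. The condition $W_1(t)+W_2(n-t)=0$ for all $t$ leaves $W_1$ free between its endpoints. In contrast, the condition
\[
W_1(t_1)+W_2(t_2)+W_3(t_3)=0\quad\text{whenever } t_1+t_2+t_3=n
\]
forces all three paths to vanish, and this conclusion is stable under perturbations. To keep $S_n$ small, an adversary must therefore confine each source to a narrow band. Under $\QQ$, staying in a band of width $w$ for $n$ steps has probability about $e^{-cn/w^2}$. A test that sees this happen can afford to stop an order of $n/w^2$ steps early. The two ways of saving are balanced at $w\asymp n^{1/3}$.

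When the number of sources grows, the balance can be determined exactly.

\begin{theorem}[Cube-Root Regime]\label{th:cube}
Under \eqref{eq:bounded}, if $K\to\infty$ and $K=o(n^{1/4})$, then
\[
D_K\sim\frac1C\min_{w>0}\Bigl\{\beta Kw+\frac{\pi^2\sigma^2n}{2w^2}\Bigr\}
=\frac{3}{2C}\bigl(\pi^2\sigma^2\beta^2K^2n\bigr)^{1/3}.
\]
\end{theorem}

This is shown in Appendix~\ref{app:cube}. The first term is earned by leaving all sources at the top of their bands, or all at the bottom. The second is earned by noticing the confinement. Independent confined random walks are asymptotically least favorable. The main work is to show that no other distribution, however dependent, does better for the adversary.

\begin{theorem}[Full Saving]\label{th:full}
Under \eqref{eq:bounded}, $D_K\le(\kappa+o(1))\sqrt n/C$ uniformly in $K$. Moreover,
\[
D_K\sim\kappa\sqrt n/C\qquad\text{if and only if}\qquad K/n^{1/4}\to\infty .
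\]
\end{theorem}

The proof is in Appendix~\ref{app:full}. With far more than $n$ sources, a test could read one entry from each of $n$ random sources and so imitate i.i.d.\ sampling. The theorem shows that slightly more than $n^{1/4}$ sources are enough, even though they must then be read in runs of length close to $n^{3/4}$.

\section{Properties of the Multi-Source Tests}\label{sec:properties}

The following consequences are derived in Appendix~\ref{app:cor}. The first gives the price of dropping the parametric model.

\begin{corollary}\label{cor:par}
For every $K$, $N_K\ge N_{\rm par}$. The difference is $o(\sqrt n)$ if and only if $K/n^{1/4}\to\infty$.
\end{corollary}

The second shows which kind of randomization is responsible for the gain.

\begin{corollary}\label{cor:det}
If the sampling rule must be a deterministic function of the past observations, then the saving is at most $c$ for all $K$ and $\alpha$, even with randomized stopping.
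\end{corollary}

For the same reason, it matters that the array is fixed before the test starts. An adversary who could write each entry after seeing which source is requested would reduce the problem to $K=1$.

The optimal single-stream test is in general not truncated \cite{FP,FPZ}. The savings found here need neither long runs nor a sacrifice under the hypotheses.

\begin{corollary}\label{cor:wald}
The savings in Theorems~\ref{th:order}--\ref{th:full} can be achieved by policies that never take more than $N_0+O(\log n)$ observations and that satisfy
\[
\E_{\PP_i}\tau\le\frac{\log(1/\alpha)}{D_{\rm KL}(P_i\Vert P_{3-i})}+O(1),\qquad i=1,2 .
\]
Both expectations are optimal up to an additive constant.
\end{corollary}

\section{Example: Coin Flipping}\label{sec:example}

As in \cite{FP}, let the success probabilities under the hypotheses be $0.8$ and $0.2$. Then $Q$ is the fair coin, $s=1/2$, $\sigma=\log4$ and $C=\log(5/4)$. The savings in Theorems~\ref{th:cube} and~\ref{th:full} are approximately $7.11\,(K^2n)^{1/3}$ and $2.48\sqrt n$, respectively.

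The tests that attain these constants are obtained from a minimax argument. For three sources, the optimal order is attained by an explicit test. Put $\ell=\lceil n^{2/3}\rceil$ and $m=\lfloor n/(4\ell)\rfloor$. Run one of the following two branches, each with probability $1/2$, and decide by the sign of $S_\tau$.
\begin{enumerate}
\item Draw $i,j$ independently and uniformly from $\{0,\dots,m\}$. Read $i\ell$ entries from source~1, then $j\ell$ entries from source~2, and then continue with source~3. Stop at the first $t$ with $h(S_t)\ge C(n-t)$.
\item Read $m$ blocks of length $\ell$ from each of sources 1 and 2, and then continue with source~3. Let $Y_1,\dots,Y_m$ and $Y'_1,\dots,Y'_m$ be the log-likelihood ratios of the blocks, and let $V$ be the fraction of pairs $(i,j)$ with $|Y_i-Y'_j|\ge\sigma\sqrt\ell$. Stop at time $n-\lfloor m/(8C)\rfloor$ if $V\le1/5$, and at time $n$ otherwise.
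\end{enumerate}
For the coins, $h(S_t)$ is $\log2$ times the absolute difference between heads and tails, so the first branch is the familiar triangular test. The second branch checks whether the block counts are too similar to be genuine.

Appendix~\ref{app:order} shows that, for any hypotheses satisfying \eqref{eq:bounded} and small $\alpha$, this test has $\alpha_1+\alpha_2\le\alpha$ and expected sample size at most $N_0-cn^{1/3}$ on every array. Its constants were chosen for a short proof and are not tuned for moderate $\alpha$.

\section{Conclusion and Outlook}\label{sec:conclusion}

For bounded log-likelihood ratios, the order of the best distribution-free saving over the FSST has been determined for every number of sources. The saving becomes unbounded at three sources, and it reaches the parametric value exactly when $K/n^{1/4}\to\infty$. Several questions remain open.
\begin{itemize}
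\item What is the leading constant when $K$ is fixed, or proportional to $n^{1/4}$? Only the order is determined here.
\item Do the theorems hold for normal observations? The proofs use \eqref{eq:bounded} to limit how quickly evidence can be erased just before the test stops.
\item What are the constants when $\alpha_1$ and $\alpha_2$ decay at different exponential rates?
\end{itemize}
Theorems~\ref{th:order} and~\ref{th:cube} suggest the following for fixed $K$.
\begin{conjecture}
For fixed $K\ge2$, the limit of $D_K/n^{1/3}$ exists and is strictly increasing in $K$.
\end{conjecture}

\appendix

\section{Preliminaries}\label{app:prelim}

Besides textbook inequalities, the following results are used.
\begin{itemize}
\item[(T1)] Hoeffding's inequality also holds for sampling without replacement. A two-sample U-statistic with a kernel $g(y,y')\in[0,1]$ and two independent i.i.d.\ samples of size $m$ falls at least $t$ below its mean with probability at most $e^{-2mt^2}$ \cite{H63}.
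\item[(T2)] For a centered random walk $W$ with step variance $\sigma^2$ and fixed $a<0<b$, the logarithm of the probability that $aw\le W(t)\le bw$ for all $t\le\ell$ is asymptotic to $-\pi^2\sigma^2\ell/(2(b-a)^2w^2)$ when $w\to\infty$ and $\ell/w^2\to\infty$ \cite{Mog}.
\item[(T3)] For a martingale $M_0,\dots,M_T$, the probability that $\sum_t(M_t-M_{t-1})^2\ge y^2$ is at most $3\E|M_T|/y$ \cite{Burk}.
\item[(T4)] If an array of martingale differences satisfies $\E\max_i|\xi_i|\to0$ and $\sum_i\xi_i^2\to1$ in probability, then $\sum_i\xi_i$ converges in law to $Z$ \cite{McL,Hel}.
\item[(T5)] The standardized sum of a simple random sample is asymptotically standard normal if the populations are uniformly bounded, their variances are bounded away from zero, the sample size tends to infinity, and the sampling fraction tends to zero \cite{Haj}.
\end{itemize}

Sampling rules are extended arbitrarily beyond $\tau$. Each step reads a new entry. Hence, on the seed and the first $t$ observations, $\PP_1$ and $\PP_2$ have densities $e^{-Ct+(1-s)S_t}$ and $e^{-Ct-sS_t}$ with respect to $\QQ$. Their minimum is $e^{-Ct-h(S_t)}$, so for every $m$,
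\begin{equation}\label{eq:error}
\alpha_1+\alpha_2\ge\E_\QQ\bigl[e^{-C\tau-h(S_\tau)};\,\tau\le m\bigr].
\end{equation}
Equality holds if $\tau\le m$ always and the decision follows the sign of $S_\tau$. In particular, the best FSST of length $m\ge1$ has error sum $\alpha^*(m)=\E_\QQ e^{-Cm-h(S_m)}$. By the Berry--Esseen theorem, a sufficiently long fixed interval around zero contains $S_m$ with $\QQ$-probability at least $c/\sqrt m$. Therefore
\begin{equation}\label{eq:fsst}
ce^{-Cm}/\sqrt m\le\alpha^*(m)\le e^{-Cm},
\end{equation}
which gives \eqref{eq:N0}. In Theorems~\ref{th:order}--\ref{th:full}, $D_K$ may thus be replaced by $n-N_K$.

\subsection{Limiting the Saving}

The first lemma is a change of measure in the manner of Hoeffding \cite{H60}.

\begin{lemma}\label{lem:com}
Consider a policy with $\alpha_1+\alpha_2\le\alpha$, and let $\tau'=\min\{\tau,n\}$. Suppose that, for each $t\le n$, $\PP_0$ has density $\Lambda_t$ with respect to $\QQ$ on the seed and the first $t$ observations. Then
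\[
C\,\E_0(n-\tau')\le\E_0\bigl[h(S_{\tau'})+\log\Lambda_{\tau'}\bigr]+c .
\]
\end{lemma}
\begin{proof}
Let $V=e^{C(n-\tau')-h(S_{\tau'})}$. By \eqref{eq:error}, $\E_0[V/\Lambda_{\tau'}]\le\E_\QQ V\le\alpha e^{Cn}+1\le6e^C+1$. Apply Jensen's inequality.
\end{proof}

\subsection{Achieving a Saving}

Call a policy \emph{feasible} if $\tau\le n$, the decision follows the sign of $S_\tau$, and
\[
\E_\QQ e^{C(n-\tau)-h(S_\tau)}\le2 .
\]
Its error sum is then at most $2e^{-Cn}\le\alpha/3$. Let $v(\PP_0)$ be the supremum of $C\,\E_0(n-\tau)$ over feasible policies. Call $\PP_0$ \emph{exchangeable} if it is invariant under permutations of the sources. The next lemma allows tests to be designed as if $\PP_0$ were known.

\begin{lemma}\label{lem:minimax}
It holds that $C(n-N_K)\ge\inf v(\PP_0)$, where the infimum runs over exchangeable $\PP_0$. This remains true if $\tau\le n$ is required in \eqref{eq:problem}.
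\end{lemma}
\begin{proof}
Partition $\mathcal X$ into finitely many cells of positive $Q$-probability, on each of which $L$ varies by at most $1/n$ outside a null set. Modify each feasible policy so that it first replaces every observation by an independent draw from $Q$ conditioned on the same cell. Under $P_i$, the replacement has density at most $e^{1/n}p_i$ almost everywhere. The modified policies and their mixtures therefore have error sum at most $e\alpha/3\le\alpha$.

The payoff $C\,\E(n-\tau)$ of a modified policy depends only on the cells of the first $n$ entries of each source. The adversary thus has finitely many pure strategies. Against any mixed strategy, the best payoff is $v(\PP_0)$, where $\PP_0$ is the law of the replaced array. By the minimax theorem, finite mixtures of modified policies guarantee, on every array, any payoff below the infimum of $v$ over all distributions.

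Finally, symmetrizing $\PP_0$ does not increase $v$, because a policy can permute the sources at random itself.
\end{proof}

\begin{lemma}\label{lem:convert}
Let $\Delta\ge\max\{v(\PP_0),1\}$ and fix a sampling rule.
\begin{enumerate}
\item[(a)] It holds that $\E_0|S_n|\le c\Delta$.
\item[(b)] Let $0\le u\le n$ be an integer. Let $\Ecal\ge0$ be a function of the seed and the first $n-u$ observations with $\E_\QQ\Ecal\le1$. Then $Y=\log^+\Ecal+\min_{n-u\le t\le n}h(S_t)$ satisfies
\[
\E_0\min\{Cu,Y\}\le v(\PP_0)+C .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Stopping at the first $t$ with $h(S_t)\ge C(n-t)$ is feasible. Since $h(S_{n-i})\ge h(S_n)-Bi$, this rule satisfies
\begin{equation}\label{eq:triangle}
n-\tau\ge h(S_n)/(B+C)-1 .
\end{equation}
Take expectations and use $h(y)\ge\min\{s,1-s\}|y|$.

(b) Stop at the first $t\ge n-u$ with $\log^+\Ecal+h(S_t)\ge C(n-t)$. This is feasible because $\E_\QQ\max\{1,\Ecal\}\le2$. It gives $n-\tau\ge\lfloor\min\{u,Y/C\}\rfloor$.
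\end{proof}

In the terminology of \cite{RGVS}, $\Ecal$ is an e-value against $\QQ$.

\subsection{The Structure of Unfavorable Distributions}

If no test saves much under $\PP_0$, then each source is small and is much closer still to a martingale. The proof begins with the doubling argument of Hyers \cite{Hyers}. Part (b) parallels the fact that a price which cannot be exploited under transaction costs stays near a martingale \cite{JK}.

\begin{lemma}\label{lem:structure}
Let $\PP_0$ be exchangeable and $\Delta\ge\max\{v(\PP_0),1\}$. Let $j,T$ be positive integers with $2j\le K-2$ and $4jT\le n$. Let $\Fcal_t$ be generated by the first $t$ entries of sources 1 and 2, and put $M(t)=\E_0[W_1(T)\mid\Fcal_t]$. Then, for $y>0$:
\begin{enumerate}
\item[(a)] $\E_0|W_1(T)|\le c\Delta/\sqrt j$ and $\PP_0(\max_{t\le T}|W_1(t)|\ge y)\le c\Delta/(y\sqrt j)$.
\item[(b)] $\PP_0(\max_{t\le T}|W_1(t)-M(t)|\ge y)\le c\Delta/(yj)$.
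\item[(c)] If $G\in\Fcal_T$, $\QQ(G)\le e^{-y}$ and $jy\le Cn/3$, then $\PP_0(G)\le c(1+\Delta/j)/y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\|\cdot\|$ for the norm of $L^1(\PP_0)$. By Lemma~\ref{lem:convert}(a), there is $\epsilon=c\Delta$ such that
\[
\|W_1(t_1)+W_2(t_2)+W_3(t_3)\|\le\epsilon\quad\text{whenever }t_1+t_2+t_3=n .
\]
For $t\le n/2$, compare the allocation $(t,0,n-t)$ with $(0,t,n-t)$, and $(t,t,n-2t)$ with $(2t,0,n-2t)$. This gives $\|2W_1(t)-W_1(2t)\|\le4\epsilon$. With $m^*=\max_{t\le n}\|W_1(t)\|$, it follows that $\|W_1(t)\|\le m^*/2+2\epsilon$ for $t\le n/2$. For $t>n/2$, the allocation $(t,n-t,0)$ and exchangeability give $\|W_1(t)\|\le m^*/2+3\epsilon$. Hence $m^*\le6\epsilon$.

Now consider any sampling procedure that avoids sources $K-1$ and $K$ and ends after a possibly random number $\nu\le n/2$ of steps. Extend it by $U$ entries from source $K-1$ and $n-\nu-U$ entries from source $K$, where $U$ is independent and uniform on $\{0,\dots,\lfloor n/2\rfloor\}$. Given the array and $\nu$, each of these two lengths takes any value with probability at most $2/n$. Each added sum therefore has norm at most $2m^*$, and Lemma~\ref{lem:convert}(a) yields
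\begin{equation}\label{eq:short}
\|S_\nu\|\le c\Delta .
\end{equation}

(a) Let $\rho\le T$ be a stopping time for source 1 alone, and let $\rho_k$ be the same rule applied to source $k$. Draw independent fair signs $\varepsilon_1,\dots,\varepsilon_j$. Apply \eqref{eq:short} to reading each source with $\varepsilon_k=1$ up to $\rho_k$, and again with $\varepsilon_k=-1$. Khintchine's inequality and the Cauchy--Schwarz inequality give
\[
c\Delta\ge\Bigl\|\sum_{k\le j}\varepsilon_kW_k(\rho_k)\Bigr\|\ge\E_0\Bigl(\frac13\sum_{k\le j}W_k(\rho_k)^2\Bigr)^{1/2}\ge\sqrt{j/3}\,\|W_1(\rho)\| .
\]
Take $\rho=T$, and then the first time that $|W_1|\ge y$, capped at $T$.

(b) Let $\rho$ be the first time that $|W_1-M|\ge y$, capped at $T$, and put
\[
d=M(\rho)-W_1(\rho)=\E_0[W_1(T)-W_1(\rho)\mid\Fcal_\rho].
\]
Read sources 1 and 2 in parallel up to $\rho$, and then read source 1 up to $T$ if $d>0$. Apply this rule to each of $j$ disjoint pairs of sources. A second procedure does the same with the condition $d<0$. By exchangeability, the expected sums of the two procedures differ by $j\|d\|$. Hence $\|d\|\le c\Delta/j$ by \eqref{eq:short}, and Markov's inequality proves (b).

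(c) Read $T$ entries from both sources of $j$ disjoint pairs, and let $G_1,\dots,G_j$ be the corresponding copies of $G$. Apply Lemma~\ref{lem:convert}(b) with $u=\lfloor n/2\rfloor$ and $\Ecal=\prod_i\frac12(1+e^y\mathbf 1_{G_i})$. Both $Cu$ and $\log\Ecal$ are at least $y\sum_i\mathbf 1_{G_i}-j\log2$. Thus $jy\,\PP_0(G)\le\Delta+C+j\log2$.
\end{proof}

\section{Proof of Theorem~\ref{th:two}}\label{app:two}

Let $m=N_0-1$, so that $\alpha^*(m)>\alpha$. The case $m=0$ is trivial. Draw $X_1,\dots,X_m$ i.i.d.\ from $Q$, set $X_{1,i}=X_i$ and $X_{2,i}=X_{m+1-i}$ for $i\le m$, and fix the other entries arbitrarily. In its first $m$ steps, every sampling rule reads each $X_i$ exactly once. The seed and the first $m$ observations therefore have the same law as under $\QQ$. Moreover, $S_m=\sum_iL(X_i)$ is a function of the array alone.

Define $\PP_0$ by reweighting this law of the array with $e^{-Cm-h(S_m)}/\alpha^*(m)$. By \eqref{eq:fsst}, the weight is at most $c\sqrt m$. It is a symmetric function of the first $m$ observations, so these are exchangeable under $\PP_0$.

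Take any policy with $\alpha_1+\alpha_2\le\alpha$, and let $\tau'=\min\{\tau,m\}$. By \eqref{eq:error}, $\E_\QQ e^{-C\tau'-h(S_{\tau'})}\le\alpha+\alpha^*(m)\le2\alpha^*(m)$. Equivalently,
\[
\E_0\exp\{C(m-\tau')+h(S_m)-h(S_{\tau'})\}\le2 .
\]
Jensen's inequality gives
\begin{equation}\label{eq:two}
C\,\E_0(m-\tau')\le\log2+\E_0|S_m-S_{\tau'}| .
\end{equation}
For every $u\le m$, it holds that $|S_m-S_{m-u}|\le Cu/2+V_1+V_2$, where
\[
V_1=\sum_{i=1}^m\Bigl(\Bigl|S_m-S_{m-i}-\frac imS_m\Bigr|-\frac{Ci}4\Bigr)^+,\qquad V_2=\Bigl(|S_m|-\frac{Cm}4\Bigr)^+ .
\]
Given the unordered increments, the last $i$ of them are a sample without replacement. Hence (T1) gives $\E_0V_1\le\sum_i4Bi\,e^{-C^2i/(32B^2)}\le c$. Hoeffding's inequality under $\QQ$ and the bound on the weight give $\E_0V_2\le cm^{3/2}e^{-C^2m/(32B^2)}\le c$. Inserting $u=m-\tau'$ into \eqref{eq:two} yields $\E_0(m-\tau')\le c$. Thus $N_2\ge N_0-c$.\qed

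\section{Proof of Theorem~\ref{th:order}}\label{app:order}

This proof uses Appendices~\ref{app:cube} and~\ref{app:full}, which do not depend on it. The upper bound follows from \eqref{eq:upcube} for $K\le\sqrt n$ and from the first statement of Theorem~\ref{th:full}.

For the lower bound, first consider the test in Section~\ref{sec:example}, with $n$ large. Its first branch is feasible. For the second, the central limit theorem gives $\E_\QQ V\to\Pr(|Z|\ge2^{-1/2})>0.45$. Hence $\QQ(V\le1/5)\le e^{-m/8}$ by (T1), and this branch is feasible as well.

Fix an array. If $V\le1/5$, the second branch stops $\lfloor m/(8C)\rfloor\ge cn^{1/3}$ steps before $n$. Suppose that $V>1/5$. In the first branch, the value of $S_n$ is
\[
F(i,j)=W_1(i\ell)+W_2(j\ell)+W_3(n-(i+j)\ell),
\]
and $F(i,j-1)-F(i-1,j)=Y_i-Y'_j$ for $1\le i,j\le m$. Summing absolute values gives
\[
\frac1{(m+1)^2}\sum_{i,j=0}^m|F(i,j)|\ge\frac{m^2\sigma\sqrt\ell}{10(m+1)^2}\ge\frac{\sigma n^{1/3}}{40}.
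\]
By \eqref{eq:triangle}, the first branch stops at least $cn^{1/3}$ steps before $n$ on average. Together with \eqref{eq:N0}, this shows that $D_3\ge cn^{1/3}$.

Now suppose that $D_K/\min\{(K^2n)^{1/3},\sqrt n\}\to0$ along a sequence with $\alpha\to0$ and $K\ge3$. Along a subsequence, one of three cases holds. If $K$ is bounded, the bound on $D_3$ is contradicted. If $K\to\infty$ and $K=o(n^{1/4})$, Theorem~\ref{th:cube} is contradicted. Otherwise, $K/n^{1/4}$ is bounded away from zero, and $\varepsilon=\max\{D_K/\sqrt n,n^{-1/8}\}\to0$. Theorem~\ref{th:cube} with $K'=\lceil\varepsilon n^{1/4}\rceil\le K$ then gives $\varepsilon\sqrt n\ge D_K\ge D_{K'}\ge c\varepsilon^{2/3}\sqrt n$, which is impossible.\qed

\section{Proof of Theorem~\ref{th:cube}}\label{app:cube}

Let $w=(\pi^2\sigma^2n/(\beta K))^{1/3}$ be the minimizer in the theorem, and let $\Delta=\frac32\beta Kw$ be the minimum.

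\subsection{Upper Bound}

It is shown that, uniformly in $1\le K\le\sqrt n$,
\begin{equation}\label{eq:upcube}
C(n-N_K)\le(1+o(1))\Delta .
\end{equation}
Put $\omega=\pi/w$, which tends to zero. Near the origin of the complex plane, $\Psi(z)=\log\E_Qe^{zL}=\sigma^2z^2/2+O(|z|^3)$. For real $|\xi|\le\omega$, the imaginary part of $\Psi(\xi+\mathrm i\omega)$ is $\sigma^2\xi\omega+O(\omega^3)$. It therefore vanishes for some $\xi=O(\omega^2)$. For this $\xi$, write $\Psi(\xi+\mathrm i\omega)=-\lambda$, so that $\lambda\sim\sigma^2\omega^2/2$. The function
\[
g(y)=e^{\xi y}\sin(\omega y+\pi s)
\]
satisfies $\E_Qg(y+L)=e^{-\lambda}g(y)$. It is positive on $I=(-sw,(1-s)w)$, and nonpositive at the points outside $I$ within distance $B$ of $I$. Hence $g_+=g\mathbf 1_I$ satisfies $\E_Qg_+(y+L)\ge e^{-\lambda}g(y)$ for $y\in I$.

Under $\PP_0$, let the sources be independent. When $W_k$ is at $y\in I$, let the next entry of source $k$ have density $g_+(y+L(x))/\E_Qg_+(y+L)$ with respect to $Q$. Every $W_k$ then stays in $I$, so $h(S_t)\le\beta Kw$ under any sampling rule. By telescoping, the first $t$ entries of source $k$ have density at most $e^{\lambda t}g(W_k(t))/g(0)\le ce^{\lambda t}$. Thus $\log\Lambda_{\tau'}\le\lambda n+cK$. Since $\lambda n\sim\beta Kw/2$, Lemma~\ref{lem:com} gives \eqref{eq:upcube}.

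\subsection{Lower Bound}

By Lemma~\ref{lem:minimax}, it suffices to take a sequence of exchangeable $\PP_0$ with $v(\PP_0)\le\Delta$ and to show that $v(\PP_0)\ge(1-o(1))\Delta$. Lemma~\ref{lem:structure} then applies with this $\Delta$. The assumptions on $K$ imply $w/K\to\infty$. The symbols $O_P$ and $o_P$ refer to $\PP_0$ and the seed.

Put $\delta=K^{-1/4}$ and $\bar T=(1-2\delta)n/(K-1)$, so that $\bar T\sim n/K\asymp w^3$. Let $\theta$ be exponential with mean $\bar T$ and independent of the array. For a power of two $\ell$, call the integer intervals $[(i-1)\ell,i\ell]$ \emph{windows}. The window with index $\iota=\lceil\theta/\ell\rceil$ is \emph{marked}. The index is geometric:
\[
\Pr(\iota=i)=p(1-p)^{i-1},\qquad p=1-e^{-\ell/\bar T}\le\ell/\bar T .
\]
The \emph{range} of a path on an interval is its maximum minus its minimum. Let $R_\ell$ be the range of $W_1$ on the marked window. Only scales with
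\[
w^2(w/K)^{1/3}\le\ell\le w^2(w/K)^{2/3}
\]
are considered. Their number tends to infinity, and they satisfy $\ell/w^2\to\infty$ and $K\ell/\bar T\to0$. The marked windows are nested, so $R_\ell$ is nondecreasing in $\ell$.

\paragraph{Step 1: At the largest scale, $R_\ell=O_P(w)$.}
Fix $A\ge1$, and apply Lemma~\ref{lem:structure} with $T=\lfloor An/K\rfloor$ and $j=\lfloor K/(4A)\rfloor$. This gives
\[
\max_{t\le T}|W_1(t)-M(t)|=O_P(w),\qquad\E_0|M(T)|=O(w\sqrt K).
\]
Starting from time $0$, record each successive time at which $M$ is at least $w/2$ away from its last recorded value. By (T3), applied to $M$ sampled at these times capped at $T$, their number is $O_P(K)$. Suppose that $M$ has range greater than $w$ on a window in $[0,T]$. Then this window contains a recorded time other than its left endpoint. Hence there are $O_P(K)$ such windows.

Each window is marked with probability at most $\ell/\bar T=o(1/K)$, independently of the array. Thus, with probability at least $1-e^{-A}-o(1)$, the marked window lies in $[0,T]$ and $M$ has range at most $w$ on it. In that case, $R_\ell\le w+2\max_{t\le T}|W_1(t)-M(t)|$. Since $A$ is arbitrary, the claim follows.

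\paragraph{Step 2: Choice of a scale.}
This step uses the search for a stable scale that underlies Drucker's prediction method \cite{Drucker}. Let $\psi(x)=x/(1+x)$. The nonnegative terms $\E_0[\psi(R_\ell/w)-\psi(R_{\ell/2}/w)]$ sum to at most one over consecutive scales. Fix from now on a scale $\ell$ with the smallest term, and write $R=R_\ell$. This term tends to zero, so Step~1 gives $R-R_{\ell/2}=o_P(w)$.

Given the array and $\iota$, each half of the marked window contains $\theta$ with probability at least $1/3$. There is therefore a deterministic sequence $\eta\to0$ such that the event
\[
\mathcal S=\{W_1\text{ has range at least }R-\eta w\text{ on both halves of the marked window}\}
\]
has probability tending to one. Choose $A_n\to\infty$ with $A_n\PP_0(\mathcal S^c)\to0$.

\paragraph{Step 3: Leaving a source high or low.}
Let $y^+$ and $y^-$ be the maximum and minimum of $W_1$ on the first half of the marked window. If $y^+-y^->A_nw$, let $\rho^+=\rho^-$ be the midpoint of the window. Otherwise, let $\rho^+$ and $\rho^-$ be the first times in the second half at which, respectively,
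\[
W_1(t)\notin[y^--\eta w,\ y^+-\eta w),\qquad W_1(t)\notin(y^-+\eta w,\ y^++\eta w].
\]
If there is no such time, use the end of the window. Given $\theta$, both are stopping times. Put $G=W_1(\rho^+)-W_1(\rho^-)$.

It always holds that $G\ge-(A_n+2\eta)w-2B$. On $\mathcal S$, the maximum and minimum of each half are within $\eta w$ of those of the whole window. If also $y^+-y^-\le A_nw$, the path therefore leaves the first interval upwards and the second downwards, and
\[
G\ge y^+-y^--2\eta w\ge R-3\eta w .
\]
If $y^+-y^->A_nw$, which has probability $o(1)$ by Step~1, then $G=0$. Consequently,
\begin{equation}\label{eq:G}
\E_0\min\{G,\tfrac32w\}\ge w\,\E_0\min\{R/w,\tfrac32\}-o(w).
\end{equation}

\paragraph{Step 4: Evidence of confinement.}
Let $r_i$ be the range of $W_1$ on the $i$th window, and put $a=\pi^2\sigma^2\ell/w^2\to\infty$. Fix $x,\varepsilon>0$. There are finitely many intervals of length $x+\varepsilon$, each with $0$ in its interior, such that any path from $0$ with range at most $x$ stays in one of them. Applying (T2) and letting $\varepsilon\to0$ gives
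\[
\QQ(r_1\le xw)\le\exp\{-(1-o(1))\,a/(2x^2)\}.
\]
The function $f(x)=(\frac32-x)^+$ is $1$-Lipschitz and satisfies $f(x)\le1/(2x^2)$. Splitting $[0,\frac32]$ into short intervals thus shows that
\[
0\le b:=\log\E_\QQ e^{af(r_1/w)}=o(a).
\]
Define $\chi=\sum_{i<\iota}(af(r_i/w)-b)$. The $r_i$ are i.i.d.\ under $\QQ$, so $\E_\QQ[e^\chi\mid\theta]=1$. Moreover, $\Pr(\iota>i)=\Pr(\iota=i)(1-p)/p$, and $a(1-p)/p\sim\pi^2\sigma^2\bar T/w^2\sim\beta w$. Hence
\[
\E_0\chi=\frac{1-p}{p}\bigl(a\,\E_0f(R/w)-b\bigr)=\beta w\,\E_0f(R/w)+o(w).
\]
Since $\min\{x,\frac32\}+f(x)=\frac32$, it follows from \eqref{eq:G} that
\begin{equation}\label{eq:gamma}
\gamma:=\beta\min\{G,\tfrac32w\}+\chi\quad\text{satisfies}\quad\E_0\gamma\ge(\tfrac32-o(1))\beta w .
\end{equation}

\paragraph{Step 5: The sampling rules.}
Take independent copies $\theta_1,\dots,\theta_{K-1}$ of $\theta$, and define $\rho_k^\pm,G_k,\chi_k,\gamma_k$ for each source $k<K$ as above. By Chebyshev's inequality, the event
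\[
\mathcal A=\Bigl\{\Bigl|\sum_k\theta_k-(1-2\delta)n\Bigr|\le\delta n/2\Bigr\}
\]
has probability tending to one. The sum $\Gamma=\sum_k\gamma_k$ is at most $\Delta+\frac32(a/\ell)\sum_k\theta_k$. This bound has $L^2$-norm $O(\Delta)$, and it is at most $2\Delta$ on $\mathcal A$. Exchangeability and \eqref{eq:gamma} therefore give
\begin{equation}\label{eq:Gamma}
\E_0[\Gamma;\mathcal A]\ge(1-o(1))\Delta .
\end{equation}

Define two sampling rules, labeled $+$ and $-$. On $\mathcal A$, rule $\pm$ reads each source $k<K$ up to $\rho_k^\pm$ and then reads source $K$. It uses $\Ecal=\exp\sum_k\chi_k$, which depends only on windows that have been read in full. Off $\mathcal A$, it samples arbitrarily and uses $\Ecal=1$. Then $\E_\QQ\Ecal=1$.

Since $|\rho_k^\pm-\theta_k|\le\ell$ and $K\ell=o(\delta n)$, on $\mathcal A$ between $\delta n$ and $3\delta n$ of the first $n$ steps fall to source $K$. Lemma~\ref{lem:structure}(a) with $j=\lfloor1/(12\delta)\rfloor$ shows that
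\[
F:=\max_{t\le3\delta n}|W_K(t)|=o_P(\Delta).
\]
Let $u=\lceil2\Delta/(C\min\{s,1-s\})\rceil=o(\delta n)$, and let $Y^\pm\ge0$ be the variables of Lemma~\ref{lem:convert}(b) for the two rules. Since $(1-s)h(x)+sh(y)\ge\beta(x-y)$, on $\mathcal A$ it holds that
\[
(1-s)Y^++sY^-\ge\sum_k\chi_k+\beta\sum_kG_k-F\ge\Gamma-F .
\]
Put $H=(1-s)\min\{Cu,Y^+\}+s\min\{Cu,Y^-\}\ge0$. If either $Y^\pm$ exceeds $Cu$, then $H\ge2\Delta$. As $\Gamma\le2\Delta$ on $\mathcal A$, it follows in all cases that $H\ge\Gamma-\min\{F,2\Delta\}$ on $\mathcal A$. Lemma~\ref{lem:convert}(b), \eqref{eq:Gamma} and bounded convergence give
\[
v(\PP_0)+C\ge\E_0H\ge(1-o(1))\Delta .
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{th:full}}\label{app:full}

\subsection{Upper Bound and Necessity}

For small $|\mu|$, let $Q_\mu$ be the member of the parametric family of Section~\ref{sec:background} under which $L$ has mean $\mu$. The variance of $L$ is then $\sigma^2+O(|\mu|)$, and $D_{\rm KL}(Q_\mu\Vert Q)=O(\mu^2)$.

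Fix a small $\varepsilon\ge0$, and let $r\ge12B$ tend to infinity. For $|x|<r$, put $b(x)=-16B^2\operatorname{sgn}(x)/(r-|x|)$, with $\operatorname{sgn}(0)=1$. Under $\PP_0$, the sources are independent, and source $k$ carries a state $U_k$ that starts at zero. Its next entry $X$ is drawn from $Q_\mu$, and its state is updated, according to
\[
\mu=\varepsilon b(U_k)+(1-\varepsilon)y_0/\sqrt n,\qquad\xi=L(X)-\mu,\qquad U_k\leftarrow U_k+b(U_k)+\xi ,
\]
with $y_0$ from \eqref{eq:kappa}. The innovation $\xi$ is conditionally centered, has conditional variance at most $B^2$, and satisfies $|\xi|\le2B$.

The distance $d=r-|U_k|$ never falls below $4B$. Indeed, suppose that $d\ge4B$ and, by symmetry, that $U_k\ge0$. Then $|b|\le4B$. The new distance to $r$ is at least $d+16B^2/d-2B\ge6B$, and the new distance to $-r$ is at least $r-6B\ge r/2$. In particular, the construction is well defined for small $\varepsilon$ and large $n$.

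Let $V(x)=-\log(1-x^2/r^2)\ge0$. The move by $b$ changes $V(U_k)$ by at most
\[
-\log\Bigl(1+\frac{16B^2}{d^2}\Bigr)-\log\Bigl(1-\frac{16B^2}{dr}\Bigr)\le-\frac{11B^2}{d^2}+\frac{32B^2}{dr}.
\]
Along the move by $\xi$, it holds that $V''\le4/d^2+4/r^2$. The expected total change is thus at most
\[
B^2\Bigl(-\frac9{d^2}+\frac{32}{dr}+\frac2{r^2}\Bigr)\le B^2\Bigl(-\frac1{d^2}+\frac{34}{r^2}\Bigr).
\]
Fix any policy with $\alpha_1+\alpha_2\le\alpha$, and let $d_t,\mu_t,\xi_t$ refer to its $t$th step. Since $\sum_kV(U_k)$ starts at zero and is nonnegative, $\E_0\sum_{t\le n}d_t^{-2}\le34n/r^2$. Consequently,
\begin{equation}\label{eq:KL}
\E_0\log\Lambda_{\tau'}\le c\,\E_0\sum_{t\le n}\mu_t^2\le c\,(\varepsilon^2n/r^2+1).
\end{equation}

With the martingale $M_t=\sum_{i\le t}\xi_i$, the construction gives
\[
S_t=(1-\varepsilon)\bigl(M_t+y_0t/\sqrt n\bigr)+\varepsilon\sum_kU_k ,
\]
where the states are taken after step $t$. Hence
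\[
h(S_{\tau'})\le(1-\varepsilon)h(M_{\tau'}+y_0\sqrt n)+\varepsilon Kr+|y_0|(n-\tau')/\sqrt n .
\]
By \eqref{eq:KL}, $\E_0\sum_{t\le n}|\mu_t|=o(n)$, so $n^{-1}\sum_{t\le n}\xi_t^2\to\sigma^2$ in probability along any sequence of policies. Optional sampling, (T4), the bound $\E_0M_n^2\le B^2n$, and \eqref{eq:kappa} yield
\[
\E_0h(M_{\tau'}+y_0\sqrt n)\le\E_0h(M_n+y_0\sqrt n)=(\kappa+o(1))\sqrt n .
\]
Lemma~\ref{lem:com} now gives
\begin{equation}\label{eq:upfull}
(C-o(1))(n-N_K)\le(1-\varepsilon)\kappa\sqrt n+\varepsilon Kr+c\varepsilon^2n/r^2+o(\sqrt n).
\end{equation}
The choice $\varepsilon=0$ proves the first statement of the theorem. If $K\le k_0n^{1/4}$ along a subsequence, take $r=\kappa n^{1/4}/(2k_0)$. The right-hand side of \eqref{eq:upfull} becomes
\[
\bigl(\kappa-\varepsilon\kappa/2+4ck_0^2\varepsilon^2/\kappa^2+o(1)\bigr)\sqrt n .
\]
For a small fixed $\varepsilon>0$, the coefficient has a limit strictly below $\kappa$. The condition $K/n^{1/4}\to\infty$ is therefore necessary.

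\subsection{Sufficiency}

Let $K/n^{1/4}\to\infty$ and $\Delta=\kappa\sqrt n$. As before, it suffices to take exchangeable $\PP_0$ with $v(\PP_0)\le\Delta$ and to show that $v(\PP_0)\ge(1-o(1))\Delta$. Choose an integer $J\le n^{1/3}$ with $J/n^{1/4}\to\infty$ and $J/K\to0$. Put
\[
T=\lfloor n/(J+1)\rfloor,\qquad j=\lfloor n/(8T)\rfloor\asymp J,\qquad a=\sqrt n/J\ge n^{1/6}.
\]
Then $T\asymp a\sqrt n$ and $a^2=o(\sqrt n)$. Lemma~\ref{lem:structure} applies with this $j$ to the horizons $T$ and $2T$, and $\Delta/j\asymp a$. Choose an integer $\ell$ with $a^2=o(\ell)$ and $\ell=o(\sqrt n)$. Cut $[0,T]$ into $m=\lceil T/\ell\rceil$ blocks of length $\ell$, the last possibly shorter. Note that $m/a\to\infty$.

\paragraph{Step 1: Two sources are asymptotically independent and normal.}
Fix $\lambda_1,\lambda_2$ with $\lambda_1^2+\lambda_2^2=1$, and put
\[
W=\lambda_1W_1+\lambda_2W_2,\qquad\widetilde M(t)=\E_0[W(T)\mid\Fcal_t],\qquad\Xi=\max_{t\le T}|W(t)-\widetilde M(t)| .
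\]
Lemma~\ref{lem:structure}(b), applied to both sources, gives $\PP_0(\Xi\ge y)\le ca/y$. As $\Xi\le4BT$, it follows that
\begin{equation}\label{eq:Xi}
\Xi=o_P(\sqrt\ell),\qquad\E_0\Xi=O(a\log n)=o(\sqrt T).
\end{equation}

Let $Y_1,\dots,Y_m$ be the block increments of $W$. Under $\QQ$, they are independent, their variances sum to $\sigma^2T$, and $\QQ(|Y_i|>x)\le2e^{-x^2/(2B^2\ell)}$. For fixed $\varepsilon>0$ and large $n$, Bernstein's inequality for subexponential variables gives
\[
\QQ\Bigl(\Bigl|\sum_iY_i^2-\sigma^2T\Bigr|>\varepsilon T\Bigr)\le e^{-c_\varepsilon m},\qquad c_\varepsilon>0 .
\]
Since $jm=o(n)$, Lemma~\ref{lem:structure}(c) bounds the $\PP_0$-probability of this event by $O(a/m)=o(1)$.

Next, for $\sqrt{a\ell}\le x\le2B\ell$ and large $n$, a union bound gives $\QQ(\max_i|Y_i|>x)\le e^{-x^2/(4B^2\ell)}$. The exponent is at most $\ell$ in absolute value, and $j\ell=o(n)$. Hence Lemma~\ref{lem:structure}(c) gives $\PP_0(\max_i|Y_i|>x)\le ca\ell/x^2$. For $x>2B\ell$, the event is empty. By integration,
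\[
\E_0\max_i|Y_i|=O(\sqrt{a\ell})=o(\sqrt T).
\]

The block increments $\xi_i$ of $\widetilde M$ satisfy $|\xi_i-Y_i|\le2\Xi$, and $|\widetilde M(0)|\le\Xi$. By \eqref{eq:Xi}, $\sum_i(\xi_i-Y_i)^2=o_P(T)$. Therefore $\sum_i\xi_i^2/T\to\sigma^2$ in probability, and $\E_0\max_i|\xi_i|=o(\sqrt T)$. By (T4), $W(T)/(\sigma\sqrt T)$ is asymptotically standard normal.

Put $\zeta_k=W_k(T)/(\sigma\sqrt T)$. By the Cram\'er--Wold device, $(\zeta_1,\zeta_2)$ converges in law to a pair of independent standard normal variables. By exchangeability, a computation of the first two moments then gives
\begin{equation}\label{eq:empirical}
\frac1{K-1}\sum_{k<K}g(\zeta_k)\to\E\,g(Z)\quad\text{in probability}
\end{equation}
for every bounded, almost everywhere continuous $g$.

\paragraph{Step 2: The sampling rule.}
Select $J$ of the first $K-1$ sources uniformly without replacement, and read $T$ entries from each. Then read source $K$, for between $T$ and $2T$ steps, until time $n$. By Lemma~\ref{lem:structure}(a), $\max_{t\le2T}|W_K(t)|=o_P(\sqrt n)$. For fixed $H>0$, Lemma~\ref{lem:convert}(b) with $\Ecal=1$ and $u=\lceil H\sqrt n/C\rceil\le T$ thus gives
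\[
v(\PP_0)/\sqrt n\ge\E_0\min\{H,h(S_{JT}/\sqrt n)\}-o(1).
\]

Fix $A>0$. Condition on the array and on the set of selected sources with $|\zeta_k|>A$. The other $J'$ selected sources form a simple random sample from those with $|\zeta_k|\le A$. By \eqref{eq:empirical}, the following limits hold in probability: $J'/J\to\Pr(|Z|\le A)$, the population variance tends to $\E[Z^2\mid|Z|\le A]$, and the sampling fraction tends to zero. By (T5), the conditional law of $S_{JT}/\sqrt n$, centered at its conditional mean, converges in probability to the law of $\sigma_AZ$, where $\sigma_A^2=\sigma^2\E[Z^2;|Z|\le A]$.

The translates of $\min\{H,h\}$ are uniformly bounded and uniformly Lipschitz. Hence
\[
\liminf v(\PP_0)/\sqrt n\ge\inf_y\E\min\{H,h(y+\sigma_AZ)\}.
\]
Let $A\to\infty$ and then $H\to\infty$. Since $h(y)\to\infty$ as $|y|\to\infty$, the right-hand side tends to $\kappa$ by \eqref{eq:kappa}.\qed

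\section{Proofs of the Corollaries}\label{app:cor}

\paragraph{Corollary~\ref{cor:par}.}
On i.i.d.\ data, a policy with $K$ sources can be simulated with one source, so $N_{\rm par}\le N_K$. For $\varepsilon=0$, the distribution behind \eqref{eq:upfull} is i.i.d.\ and belongs to the parametric family. That bound therefore also applies to $N_{\rm par}$. Together with Theorem~\ref{th:full} for $K=n$, this recovers \eqref{eq:par}. The claim follows by comparing \eqref{eq:par} with Theorem~\ref{th:full}.\qed

\paragraph{Corollary~\ref{cor:det}.}
For a deterministic sampling rule, any given sequence can be written into the array in the order in which the rule will read it. The policy therefore induces a one-source policy with the same error probabilities and no larger worst-case expected sample size. Theorem~\ref{th:two} applies.\qed

\paragraph{Corollary~\ref{cor:wald}.}
All policies constructed for the lower bounds on $D_K$ have $\tau\le n$. Use such a policy with $\alpha/2$ in place of $\alpha$, which changes $n$ by $O(1)$. On the same observations, run an SPRT with thresholds $\pm\log(4/\alpha)$, and adopt the decision of whichever test stops first. The SPRT adds at most $\alpha/2$ to the error sum and cannot increase the sample size. Wald's identity gives $D_{\rm KL}(P_i\Vert P_{3-i})\,\E_{\PP_i}\tau\le\log(4/\alpha)+B$. By Wald's lower bound \cite{Wald}, the left-hand side is at least $(1-\alpha)\log(1/\alpha)-\log2$ for every policy with $\alpha_1+\alpha_2\le\alpha$.\qed

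\end{document}
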